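\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\loss}{\mathsf{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Misspecified Single-Index Models:\\ Optimal Efficient Error, Hidden Pools, and Distillation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study distribution-free learning when an adversary controls the labels, subject to constraints along one unknown direction. A \emph{slab model} cuts this direction into finitely many slabs and confines $\E[Y\mid X]$ to a prescribed interval on each. No monotonicity or symmetry is required, and the noise rate may exceed $1/2$. Special cases include Massart halfspaces and the step-function form of the misspecified generalized linear models of Chen, Koehler, Moitra and Yau. We determine the best error that efficient statistical query algorithms can achieve in every slab model whose intervals have positive length.
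\begin{itemize}
\item[(1)] We give one algorithm, which knows neither the model nor the loss function, whose loss is within $\epsilon$ of the value of an explicit finite program. It runs in polynomial time for any fixed $\epsilon$ and number of slabs.
\item[(2)] We prove a matching superpolynomial lower bound for every such model and every bounded loss, even when the marginal distribution is known.
\item[(3)] Whenever the Bayes classifier is a halfspace, we distill any list of teachers into one halfspace that matches each teacher on its own subpopulation. In such models the optimal efficient error is therefore attained properly.
\end{itemize}
Two dichotomies follow. Noise bounded by a function $\eta\le 1/2$ of the distance to the boundary costs exactly the average of the least nonincreasing majorant of $\eta$. A step link remains learnable under arbitrarily slight misspecification if and only if it is monotone or takes at most two values.
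\end{abstract}

\section{Introduction}

Given examples $(X,Y)\in\R^d\times\{\pm1\}$ with $X$ distributed arbitrarily, how much freedom can an adversary have over the labels before learning becomes intractable? Many of the models in which this has been asked have the same form. They restrict $m(x)=\E[Y\mid X=x]$ in terms of an unknown projection $t=\ip{w^*,x}$:
\begin{enumerate}
\item[(1)] Massart halfspaces: $m(x)\,\mathrm{sgn}(t)\ge 1-2\eta$.
\item[(2)] Misspecified generalized linear models (GLMs): $m(x)\,\mathrm{sgn}(t)\ge|\sigma(t)|-2\zeta$ for an odd monotone link $\sigma$.
\item[(3)] Approximate single-index models: $|m(x)-\sigma(t)|\le\delta$ for some link $\sigma$.
\end{enumerate}

Without an adversary, halfspaces under random classification noise \cite{BFKV} and monotone Lipschitz links \cite{KS} have long been known to be learnable. Diakonikolas, Gouleakis and Tzamos \cite{DGT} achieved error $\eta+\epsilon$ in model (1). Chen, Koehler, Moitra and Yau \cite{CKMY} achieved the same error with a halfspace, gave a blackbox distillation procedure, and introduced model (2). For Lipschitz links they obtained error $\frac12(1-\E|\sigma(t)|)+\zeta+\epsilon$ there. Later work removed the bit complexity from the sample size in (1) \cite{DKT}, and improved the sample size under a margin in (1) and in (2) with $\zeta=0$ and a known link \cite{CKST}.

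Lower bounds for Massart noise also began with \cite{CKMY}, in the statistical query (SQ) model. They were strengthened by Diakonikolas and Kane \cite{DK} and then by Nasser and Tiegel \cite{NT}, who showed that $\eta$ cannot be beaten even when almost all labels are clean. See \cite{DKMR} for cryptographic hardness and \cite{Dan} for the agnostic case.

Each of these results concerns one constraint. The broader aim stated in \cite{CKMY} is to make the noise model as expressive as learnability allows. This leads to a general question: \emph{given an arbitrary constraint on $m(x)$ in terms of $\ip{w^*,x}$, what is the smallest error achievable in polynomial time?}

\subsection{Our Results}

We answer this question for piecewise constant constraints. In a \emph{slab model} $\calM$, the line is cut into $k$ slabs at unknown thresholds. Slab $j$ has probability $\mu_j$, and on it the adversary may choose $m(x)$ anywhere in an interval $U_j$. The model may also require certain slabs to have equal widths, which is how an odd link is expressed.

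The answer comes from one rule. A \emph{pool} is a portion of the population, drawn from one or more slabs. It is \emph{hidden} by slab $j$ if
\begin{quote}
its average label lies in $U_j$, and slab $j$ is wider than every slab lying strictly between two slabs of the pool.
\end{quote}
The adversary chooses the widths and divides the population into hidden pools. The learner must then make a constant prediction on each pool. Let $\val(\calM)$ be the largest loss the adversary can force in this game. For the zero-one loss it is a maximum of finitely many linear programs.

\begin{theorem}[Informal, see Theorems~\ref{thm:upper} and~\ref{thm:lower}]\label{thm:main}
For all $k$ and $\epsilon$ there is a polynomial-time algorithm that achieves loss $\val(\calM)+\epsilon$ in every model $\calM$ with $k$ slabs and for every bounded loss. If each $U_j$ has positive length or is one of $\{1\},\{-1\}$, then achieving $\val(\calM)-\epsilon$ requires superpolynomially many statistical queries or superpolynomially small tolerance.
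\end{theorem}

Both statements hold in the same oracle model, namely statistical queries together with unlabeled examples. As in Raghavendra's theorem for constraint satisfaction \cite{Rag}, one algorithm is optimal across a whole family of problems. The mass of the hiding slab plays no role in the rule, and the slab need not be near the pool. An adversary who controls very few labels far from the decision boundary can make the clean labels near the boundary unpredictable.

Evaluating the game shows exactly what monotonicity contributes to earlier algorithms.

\begin{theorem}[Informal, see Corollaries~\ref{cor:profile} and~\ref{cor:link}]
\leavevmode
\begin{enumerate}
\item[(a)] Suppose the flip probability is at most $\eta(|t|)\le1/2$ for a step function $\eta$. The optimal efficient error is $\E[\max_{s\ge|t|}\eta(s)]$. For nonincreasing $\eta$ with values in $[0,1]$ it is $\min\{\frac12,\E\,\eta(|t|)\}$.
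\item[(b)] In model (3) with a step link and unknown thresholds, $m$ can be estimated efficiently to an accuracy that tends to zero with $\delta$ if and only if the link is monotone or takes at most two values.
\end{enumerate}
\end{theorem}

The second half of (a) shows that, for step links, the error bound of \cite{CKMY} for model (2) is optimal whenever it is below $1/2$.

Our algorithm is improper, but the same tools give a stronger form of distillation.

\begin{theorem}[Informal, see Theorem~\ref{thm:distill}]
Suppose the Bayes classifier is a halfspace. Given $J$ groups and a blackbox teacher for each, a polynomial-time algorithm using $\mathrm{poly}(d,J,1/\epsilon)$ examples finds one halfspace that matches every teacher on its group, up to $\epsilon$.
\end{theorem}

The procedure of \cite{CKMY} treats one teacher and needs noise bounded away from $1/2$. Its sample size also depends on a margin or on the bit complexity.

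Theorem~\ref{thm:main} has three limitations. The exponent of the running time depends on $k$ and $\epsilon$ through a compactness argument, so the theorem does not replace the fully polynomial algorithms known for special cases. The lower bound is for SQ algorithms. It also excludes models in which some $U_j$ is a single point of $(-1,1)$, although the upper bound covers them.

\paragraph{Roadmap}
Section~\ref{sec:overview} describes the ideas, and Section~\ref{sec:prelim} defines slab models and their value. Section~\ref{sec:upper} gives the algorithm, Section~\ref{sec:distill} the distillation theorem, and Section~\ref{sec:lower} the lower bound. Section~\ref{sec:examples} evaluates the game for specific models.

\section{Overview of Techniques}\label{sec:overview}

\subsection{The Algorithm}

\paragraph{What polynomials can resolve.}
We compute a predictor $p$ whose residual is uncorrelated with low-degree polynomials on each of its level sets. This is multicalibration \cite{HKRR}, and using one such predictor for all losses follows \cite{GKRSW}. The split-and-merge learner of \cite{CKMY} is a close relative that uses linear functions.

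Consider the level set $p\approx\ell$. On slabs with $\ell\notin U_j$ the sign of $m-\ell$ is forced, so a test polynomial may be very large there if it has the same sign. It must be controlled from both sides only on slabs with $\ell\in U_j$. Let $\Lambda$ be the largest width of such a slab. We show that every function of $t$ that varies at scale $\Lambda$ has a one-sided approximation of this kind, with degree independent of the thresholds. So the residual averages to zero on every region of the line that can be isolated at scale $\Lambda$. These regions are hidden pools.

\paragraph{Tests with no norm bound.}
The test polynomials have unbounded coefficients. For Massart halfspaces one copes with this by rescaling each example, as in the Forster transform \cite{For,DKT}. Here that would destroy the signal, which is present only on average. We rescale whole batches instead. Every large batch carries the signal, and so does every nonnegative combination of batches. The resulting tests look at many examples at once, and we train $p$ to pass them in the spirit of outcome indistinguishability \cite{DKRRY}.

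\subsection{The Lower Bound}

As in \cite{Dan,DK,NT}, the projection $t$ is a low-degree polynomial in a few hidden variables, made linear by listing all monomials. As in \cite{Fel,CKMY}, hardness comes from removing the low-degree Fourier coefficients of the labels. The starting point is that the parity of $T$ bits agrees with a polynomial of degree $O(\sqrt T)$ on most inputs \cite{ABFR}. The exceptional inputs must be sent to the hiding slab.

In earlier constructions they are sent to a half-line, which only requires a polynomial to be large on them. We must send them to a bounded slab that may be far away, which requires a uniform approximation to their indicator. For one block of bits we pay full degree for this indicator. With $r$ blocks, the degree needed to detect the parity grows like $r$, while the event that some block is exceptional can be approximated with degree growing roughly like $\sqrt r$ \cite{NS}. This gap lets one slab hide a distant pool.

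\section{Technical Preliminaries}\label{sec:prelim}

\subsection{Generative Model}

Throughout, $m(x)=\E[Y\mid X=x]$ and $t=\ip{w^*,x}$.

\begin{definition}[Slab model]
A \emph{slab model} $\calM$ consists of an integer $k\ge2$, positive masses $\mu_1,\dots,\mu_k$ with sum $1$, closed intervals $U_1,\dots,U_k\subseteq[-1,1]$, and an equivalence relation on $\{2,\dots,k-1\}$. Equivalent indices are called \emph{tied}.

A distribution $\calD$ on $\R^d\times\{\pm1\}$ \emph{follows} $\calM$ if there are $w^*\in\R^d$ and a partition of $\R$ into consecutive intervals $I_1,\dots,I_k$ of positive width such that tied intervals have equal width, $\Pr[t\in I_j]=\mu_j$, and almost surely $m(X)\in U_j$ when $t\in I_j$. The model is \emph{nondegenerate} if each $U_j$ has positive length or is one of $\{1\},\{-1\}$.
\end{definition}

A \emph{loss} is a function $\loss(a,y)\in[0,1]$ of an action $a$ and a label $y$. Its Bayes risk is
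\[
H(p)=\min_a\Big[\tfrac{1+p}2\loss(a,1)+\tfrac{1-p}2\loss(a,-1)\Big].
\]
We assume that the minimum is attained, at an action $a(p)$. The function $H$ is concave and $\frac12$-Lipschitz. For the zero-one loss, $H(p)=(1-|p|)/2$.

Our learners may draw unlabeled examples and make statistical queries \cite{Kea}. A query is a function $f(x,y)\in[-1,1]$, and its answer is $\E f(X,Y)$ up to an adversarial error no larger than the tolerance. By Hoeffding's inequality, polynomially many queries of inverse polynomial tolerance can be answered from polynomially many labeled examples. For running times we assume that examples are rational with bit complexity at most $b$.

\subsection{The Value of a Model}

A \emph{width vector} has $\Lambda_1=\Lambda_k=\infty$ and positive finite entries otherwise, equal on tied indices. A \emph{window of $j$} is a set $\{l,\dots,r\}\subseteq[k]$ such that $\Lambda_i<\Lambda_j$ whenever $l<i<r$. It need not contain $j$.

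\begin{definition}
A \emph{pool} is a nonzero vector $\nu\in\R_{\ge0}^k$ together with labels $u_i\in U_i$. Its mass is $|\nu|=\sum_i\nu_i$, its mean is $\bar u=\sum_i\nu_iu_i/|\nu|$, and its \emph{worth} is $|\nu|H(\bar u)$. It is \emph{hidden by $j$} if $\bar u\in U_j$ and $\nu$ is supported in a window of $j$. The value $\val(\calM)$ is the supremum of the total worth, over all width vectors and all ways of writing $\mu$ as a finite sum of hidden pools.
\end{definition}

A \emph{singleton} pool, supported on one slab, is hidden by that slab. Only the order of the widths matters. By concavity, merging pools with the same hiding slab and window does not decrease the worth. So for each order the value is the maximum of a concave function over a polytope, in the variables $\nu_i$ and $\nu_iu_i$ of at most $k^3$ pools.

\begin{lemma}[Trimming]\label{lem:trim}
Let $(\nu,u)$ be a pool supported in a window of $j$, and let $p'\in U_j$. The pool can be split into singletons and at most one pool of mean $p'$, which is hidden by $j$. The total worth of the parts is at least $|\nu|H(p')-\frac12\big|\sum_i\nu_i(u_i-p')\big|$.
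\end{lemma}
\begin{proof}
Let $A=\sum_i\nu_i(u_i-p')_+$ and $B=\sum_i\nu_i(p'-u_i)_+$. If $A=B$ there is nothing to do. Otherwise assume by symmetry that $A>B$. From each entry with $u_i>p'$, split off a $1-B/A$ fraction $\nu_i'$ as a singleton. What remains, if anything, has mean $p'$. Since $\sum_i\nu'_i|u_i-p'|=A-B$ and $H$ is $\frac12$-Lipschitz, the bound follows.
\end{proof}

\subsection{Standard Tools}

\begin{fact}[Gordan's theorem]\label{fact:gordan}
Given rational vectors $z_1,\dots,z_n$, either some $w$ has $\ip{w,z_i}>0$ for all $i$, or $\sum_i\gamma_iz_i=0$ for some nonzero $\gamma\ge0$. Linear programming finds $w$ or $\gamma$ in polynomial time.
\end{fact}

\begin{fact}[VC bound and contraction, see Chapters 6 and 8 of \cite{Ver}]\label{fact:vc}
Fix $f:\R^d\to[-1,1]$. Given $O((d+\log(1/\delta))/\epsilon^2)$ independent examples, with probability $1-\delta$ the empirical mean of $fg$ is within $\epsilon$ of its expectation for every affine halfspace $g$.
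\end{fact}

\section{An Optimal Learner for Every Slab Model}\label{sec:upper}

\begin{theorem}\label{thm:upper}
For all $k$ and $\epsilon$ with $1/\epsilon\in\mathbb N$ there are an integer $K$ and an algorithm with the following guarantee. Let $D=\binom{d+K}{K}$. The algorithm uses $\mathrm{poly}(D,1/\epsilon)$ unlabeled examples and queries of tolerance $1/\mathrm{poly}(D,1/\epsilon)$, runs in time $\mathrm{poly}(D,b,1/\epsilon)$, and outputs a predictor $\bar p$. If $\calD$ follows a model $\calM$ with $k$ slabs, then with probability at least $0.9$, for every loss,
\[
\E\,\loss\big(a(\bar p(X)),Y\big)\le\val(\calM)+6k\epsilon .
\]
\end{theorem}

\subsection{Passing Tests That See Many Examples}

For a predictor $p$ with values in $[-1,1]$ and examples $x_i$, write $p_i=p(x_i)$ and $m_i=m(x_i)$. A \emph{probe} of size $N$ is a deterministic polynomial-time map from $(x_i,p_i)_{i\le N}$ to a rational positive semidefinite $N\times N$ matrix $G$ of trace at most $1$. Its \emph{score} is
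\[
S=\sum_{i,i'}(m_i-p_i)(m_{i'}-p_{i'})G_{ii'}.
\]
If $G$ is the Gram matrix of vectors $v_i$, then $S=\|\sum_i(m_i-p_i)v_i\|^2$. The next lemma adapts the usual potential argument for such predictors \cite{TTV,HKRR}.

\begin{lemma}\label{lem:probe}
Given $J$ probes of size at most $N$, a polynomial-time algorithm outputs a predictor $p$ such that each score has expectation at most $5J$. The expectation is over $p$ and fresh independent examples. The algorithm uses $\mathrm{poly}(N)$ unlabeled examples and queries of tolerance $1/\mathrm{poly}(N)$, and $p$ can be evaluated in polynomial time.
\end{lemma}
\begin{proof}
Scores are nonnegative, so by padding and averaging the matrices we may assume $J=1$. Let $\tau=1/(5N^2)$ and $p^0=0$. For $s=0,\dots,\tau^{-2}-1$ do the following.
\begin{enumerate}
\item Draw $x_1,\dots,x_N$ and a uniform pair $i\ne i'$. Let $F_s(x)$ be the entry $G_{ii'}$ computed with predictor $p^s$ after replacing $x_i$ by $x$. Then $|F_s|\le1$.
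\item Obtain $\hat c_s$ within $\tau$ of $c_s=\E[(Y-p^s(X))F_s(X)]$.
\item Let $p^{s+1}$ be $p^s+\hat c_sF_s$, clipped to $[-1,1]$ and rounded to a multiple of $\tau^2$.
\end{enumerate}
Output $p^s$ for a uniformly random $s$. We store the examples of each round with their predictions, so evaluating $p^s(x)$ takes $s$ calls to the probe.

Let $\Phi_s=\E(m-p^s)^2$. Clipping cannot increase this quantity, and rounding adds at most $4\tau^2$. Hence
\[
\Phi_{s+1}\le\Phi_s-2\hat c_sc_s+\hat c_s^2+4\tau^2\le\Phi_s-c_s^2+5\tau^2 .
\]
As $\Phi_0\le1$, we get $\sum_sc_s^2\le6$, so $\E|c_s|\le\sqrt6\,\tau$ for the random $s$. The diagonal terms of $S$ sum to at most $4$. In the term $(i,i')$, take the expectation over $x_i$ first and use $|m_{i'}-p_{i'}|\le2$. The off-diagonal terms then contribute at most $2N^2\,\E|c_s|\le1$.
\end{proof}

\subsection{Balancing Batches}

The following is a coarse Forster transform for matrices. For rank one, a sharper statement appears in \cite{DKT}.

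\begin{lemma}\label{lem:balance}
Let $Q_1,\dots,Q_M$ be nonzero rational positive semidefinite $D\times D$ matrices, let $\kappa\in(0,1)$, and suppose $M\ge12D/\kappa$. In polynomial time one can find rationals $\lambda_j\ge0$, not all zero, such that $\Sigma=\sum_j\lambda_j^2Q_j$ satisfies $\lambda_j^2Q_j\preceq\kappa\Sigma$ for every $j$.
\end{lemma}
\begin{proof}
Clear denominators so that all entries are integers. Let $R=\sum_j\mathrm{tr}\,Q_j$ and $\rho=2R^{D+1}$, and let $B$ be the least integer with $2^B\ge\rho^{M+1}$. Start with every $\lambda_j=2^B$ and maintain $\Sigma'=I+\sum_j\lambda_j^2Q_j$. While some $j$ has $\lambda_j^2\,\mathrm{tr}(\Sigma'^{-1}Q_j)>\kappa/2$, halve $\lambda_j$.

Since $\det(I-E)\le e^{-\mathrm{tr}E}$ for $0\preceq E\preceq I$, each step multiplies $\det\Sigma'$ by at most $e^{-3\kappa/8}$. The determinant starts below $8^{BD}$ and never falls below $1$. So there are at most $6BD/\kappa\le BM/2$ steps. At the end $\lambda_j^2Q_j\preceq\frac\kappa2\Sigma'$ for all $j$, and some $\lambda_j^2$ is at least $2^B$.

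One of the intervals $[\rho^a,\rho^{a+1})$ with $0\le a\le M$ contains no $\lambda_j^2$. Set to zero every $\lambda_j$ with $\lambda_j^2<\rho^a$, and let $V$ be the range of the resulting $\Sigma\neq0$. The nonzero eigenvalues of an integer positive semidefinite matrix of trace at most $R$ are at least $R^{-D}$, because their product is a positive integer. So every unit vector $v\in V$ has
\[
v^\top\Sigma v\ge\rho^{a+1}R^{-D}=2\rho^aR\ge1+\rho^aR\ge v^\top(\Sigma'-\Sigma)v .
\]
Thus $\lambda_j^2v^\top Q_jv\le\kappa\, v^\top\Sigma v$ on $V$. Both sides depend only on the projection of $v$ to $V$, which finishes the proof.
\end{proof}

We use the lemma as follows. Given $M$ batches of vectors $z_{ji}\in\mathbb Q^D$, none entirely zero, let $Q_j=\sum_iz_{ji}z_{ji}^\top$. Define the \emph{balanced vectors} $v_{ji}=\lambda_j(\Sigma^{+})^{1/2}z_{ji}$, where $\Sigma^+$ is the pseudoinverse. Their Gram matrix is rational, and
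\begin{equation}\label{eq:norms}
\sum_{j,i}\|v_{ji}\|^2\le D,\qquad\|v_{ji}\|^2\le\kappa .
\end{equation}
Suppose $c\in\R^D$ has $c^\top Q_jc>0$ for all $j$. Let $e$ be the unit vector in the direction of $\Sigma^{1/2}c$. Then
\begin{equation}\label{eq:xi}
\xi_{ji}:=\ip{e,v_{ji}}=\frac{\lambda_j\ip{c,z_{ji}}}{\sqrt{c^\top\Sigma c}}
\quad\text{satisfies}\quad
\sum_{j,i}\xi_{ji}^2=1,\quad|\xi_{ji}|\le\sqrt\kappa,\quad\sum_{j,i}|\xi_{ji}|\ge\frac1{\sqrt\kappa}.
\end{equation}

\subsection{One-Sided Approximation}

\begin{lemma}\label{lem:approx}
For all $k\ge 2$ and $\epsilon>0$ there is $K$ with the following property. Let $I_1,\dots,I_k$ be consecutive intervals partitioning $\R$, with types $s_i\in\{-1,0,1\}$, such that every interval of type $0$ has width at most $1$. For every $1$-Lipschitz $\phi:\R\to[-1,1]$ there is a polynomial $q$ of degree at most $K$ such that
\[
|q-\phi|\le\epsilon\ \text{ on }I_i\text{ if }s_i=0,\qquad s_i(q-\phi)\ge-\epsilon\ \text{ on }I_i\text{ if }s_i\ne0 .
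\]
\end{lemma}
\begin{proof}
Otherwise there is a sequence of instances in which the $n$th admits no solution of degree at most $n$. We pass to subsequences freely, and all limits are as $n\to\infty$. We may assume that the types are fixed, and that each interval either has bounded width or is \emph{long}, meaning that its width is infinite or tends to infinity. Long intervals have nonzero type.

The long intervals divide the $k-1$ endpoints into clusters whose mutual distances tend to infinity. Fix $R$ larger than all cluster diameters. Choose one endpoint $c$ in each cluster as its \emph{center}. By the Arzel\`a--Ascoli theorem we may assume that $\phi(c+\cdot)$ converges locally uniformly to some $\phi_c$.

\emph{Local solutions.} Let $s_-$ and $s_+$ be the types of the long intervals on the left and right of the cluster of $c$. Take a polynomial $f$ within $\epsilon/4$ of $\phi_c$ on $[-R-1,R+1]$. Put
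\[
f_c(x)=f(x)+s_+\big(x/(R+\tfrac12)\big)^{e},
\]
where $e$ is even if and only if $s_-=s_+$. For a large enough $e$, independent of $n$,
\begin{equation}\label{eq:local}
|f_c-\phi_c|\le\tfrac\epsilon2\text{ on }[-R,R],\quad
s_\pm(f_c-\phi_c)\ge-\tfrac\epsilon2\text{ for }\pm x\ge R,\quad
s_\pm f_c(x)\ge|x|\text{ for }\pm x\ge R+1 .
\end{equation}

\emph{Cutoffs.} Give each long interval the sign of its type, and every other interval the sign $+1$. Call an endpoint \emph{switching} if the intervals meeting there have different signs. List the endpoints $\theta$ outside the cluster of $c$ by increasing distance from $c$; we may assume this order is fixed. Choose exponents $e_\theta$ that are odd exactly at switching endpoints, with each exceeding $\deg f_c$ plus the sum of the earlier ones. Define
\[
q_c(t)=f_c(t-c)\prod_\theta\Big(\frac{\theta-t}{\theta-c}\Big)^{e_\theta}.
\]
For every fixed $B$, the following hold.
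\begin{enumerate}
\item[(a)] $q_c(t)-f_c(t-c)\to0$ uniformly on $|t-c|\le B$, since each factor tends to $1$.
\item[(b)] $q_c(t)\to0$ uniformly on $|t-\theta|\le B$, for each $\theta$ in the list. Indeed, let $\rho=|\theta-c|\to\infty$. Then $f_c(t-c)=O(\rho^{\deg f_c})$. The fraction belonging to $\theta$ is at most $B/\rho$ in absolute value, each earlier one is at most $3\rho$, and each later one is at most $3$. By the choice of $e_\theta$, $q_c(t)=O(1/\rho)$.
\item[(c)] For large $n$, $s_iq_c(t)\ge0$ whenever $I_i$ is long, $t\in I_i$ and $|t-c|\ge R+1$. This holds on the two long intervals next to the cluster by \eqref{eq:local}. Beyond them, $q_c$ changes sign exactly at the switching endpoints.
\end{enumerate}

\emph{Gluing.} Let $q=\sum_cq_c$. Let $E$ bound $\sum_\theta e_\theta$ for every center, and take $B=\max\{R+1,3^E\}$. Within distance $B$ of a center, $q$ has the required properties for large $n$, by (a), (b) and \eqref{eq:local}.

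Any other $t$ lies in a long interval $I_i$, and $s_iq_c(t)\ge0$ for all $c$ by (c). Let $c$ be the center nearest to $t$. The fraction $(\theta-t)/(\theta-c)$ is at least $1$ if $\theta$ and $t$ are on opposite sides of $c$. It is at least $\frac12-o(1)$ otherwise. So $s_iq(t)\ge B\cdot3^{-E}\ge1\ge s_i\phi(t)$. Thus $q$ solves the $n$th instance for all large $n$, and its degree is bounded. This is a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Take $K$ from Lemma~\ref{lem:approx}. Let $\Gamma=\epsilon\mathbb Z\cap[-1,1]$, so that $|\Gamma|\le3/\epsilon$. For a predictor $p$, let $\bar p$ be its rounding to the nearest point of $\Gamma$, and let $X_\ell=\{x:\bar p(x)=\ell\}$. Set
\[
\kappa=\frac{\epsilon^4}{4000D},\qquad M=\Big\lceil\frac{12D}\kappa\Big\rceil,\qquad L=\Big\lceil\frac{32\ln(2M)}{\epsilon^4}\Big\rceil .
\]
For each $\ell\in\Gamma$ we define a probe on $M$ batches of $L$ examples $x_{ji}$. If $x_{ji}\in X_\ell$, let $z_{ji}$ list its monomials of degree at most $K$. Otherwise let $z_{ji}=0$. If some batch is entirely zero, the probe outputs $0$. If not, it outputs the Gram matrix of the balanced vectors divided by $D$, which has trace at most $1$ by \eqref{eq:norms}.

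The algorithm applies Lemma~\ref{lem:probe} to these probes and outputs $\bar p$.

For the analysis, call slab $j$ \emph{free at $\ell$} if $\mathrm{dist}(\ell,U_j)\le\epsilon$. Let $\Lambda(\ell)\in[0,\infty]$ be the largest width of such a slab, or $0$ if there is none.

\begin{lemma}\label{lem:resolve}
With probability at least $0.9$, for all $\ell\in\Gamma$ and all Lipschitz $\phi:\R\to[-1,1]$ with constant at most $1/\Lambda(\ell)$,
\[
\big|\E[\one_{X_\ell}(m-\ell)\phi(t)]\big|\le\Delta_\ell:=4\epsilon\Pr[X_\ell]+\epsilon^2 .
\]
\end{lemma}
\begin{proof}
Fix $p$, and suppose the bound fails for some $\ell$ and $\phi$. Negating $\phi$ if necessary, the variable $\one_{X_\ell}\cdot((m-\ell)\phi(t)-4\epsilon)$ has mean greater than $\epsilon^2$. It lies in $[-6,2]$. By Hoeffding's inequality, with probability at least $1/2$ its sum is positive on each of the $M$ batches. Assume this happens.

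Give the free slabs type $0$. Give any other slab type $+1$ or $-1$ according to whether $U_j$ lies above or below $\ell$. After rescaling the line, Lemma~\ref{lem:approx} supplies a polynomial $q$. (If $\Lambda(\ell)=\infty$, then $\phi$ is constant and we take $q=\phi$.) We claim that almost surely
\begin{equation}\label{eq:pointwise}
(m-\ell)q(t)\ge(m-\ell)\phi(t)-4\epsilon+\epsilon|q(t)| .
\end{equation}
On a free slab, $(m-\ell)(q-\phi)\ge-2\epsilon$ and $|q|\le2$, which suffices. On a slab of type $+1$, put $r=q-\phi+\epsilon\ge0$. Then $(m-\ell)(q-\phi)\ge\epsilon r-2\epsilon$ and $r\ge|q|-2$. Type $-1$ is symmetric.

Let $c$ be the coefficient vector of the polynomial $x\mapsto q(\ip{w^*,x})$. Sum \eqref{eq:pointwise} over the examples of a batch that lie in $X_\ell$, where $|p-\ell|\le\epsilon/2$. For every $j$ this gives
\[
\sum_i(m_{ji}-p_{ji})\ip{c,z_{ji}}>\frac\epsilon2\sum_i|\ip{c,z_{ji}}| .
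\]
The inequality is strict, so $c^\top Q_jc>0$. Multiply by $\lambda_j$, sum over $j$, and use \eqref{eq:xi}. We get $\sum_{j,i}(m_{ji}-p_{ji})\xi_{ji}\ge\epsilon/(2\sqrt\kappa)$. So the score of probe $\ell$ is at least $\epsilon^2/(4\kappa D)$.

This score has expectation at most $5|\Gamma|$. Hence the bound fails at $\ell$ with probability at most $40|\Gamma|\kappa D/\epsilon^2$. The sum over $\ell$ is at most $360\kappa D/\epsilon^4<0.1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Assume the conclusion of Lemma~\ref{lem:resolve}, and note that $\sum_\ell\Delta_\ell\le7\epsilon$. Taking $\phi=1$ gives
\begin{equation}\label{eq:calibrated}
\E\,\loss(a(\bar p(X)),Y)\le\E H(\bar p(X))+\tfrac72\epsilon .
\end{equation}
We now split each $X_\ell$ into pools that are hidden with respect to the true widths, and whose total worth is at least
\begin{equation}\label{eq:worth}
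\Pr[X_\ell]\,(H(\ell)-\epsilon)-\tfrac k2\Delta_\ell .
\end{equation}

Suppose first that no slab is free at $\ell$. The indicator of $I_i$ is a bounded pointwise limit of Lipschitz functions, so the bound of Lemma~\ref{lem:resolve} applies to it. Splitting $X_\ell$ into $k$ singletons then gives \eqref{eq:worth}.

Otherwise let $j$ be a widest free slab, and choose $p'\in U_j$ within $\epsilon$ of $\ell$. Let $1=i_1<\dots<i_s=k$ be the slabs at least as wide as slab $j$. For $1<a<s$, let $R_a$ equal $0$ to the left of $I_{i_a}$, equal $1$ to its right, and rise linearly across it. Put $R_1=1$, $R_s=0$ and $\phi_a=R_a-R_{a+1}$ for $1\le a<s$. These functions are nonnegative, sum to $1$, and have Lipschitz constant at most $1/\Lambda(\ell)$. Moreover $\phi_a$ vanishes outside the slabs $i_a,\dots,i_{a+1}$, which form a window of $j$.

For each $a$, define a pool by
\[
\nu_i=\E[\one_{X_\ell}\,\phi_a(t)\,\one_{t\in I_i}],\qquad\nu_iu_i=\E[\one_{X_\ell}\,\phi_a(t)\,\one_{t\in I_i}\,m],
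\]
omitting it if $\nu=0$. Then $u_i\in U_i$, and $|\sum_i\nu_i(u_i-p')|\le\Delta_\ell+\epsilon|\nu|$ by Lemma~\ref{lem:resolve}. Apply Lemma~\ref{lem:trim} to each of these at most $k$ pools, and use $H(p')\ge H(\ell)-\epsilon/2$. This gives \eqref{eq:worth}.

Over all $\ell$, the pools sum to $\mu$. So $\val(\calM)\ge\E H(\bar p(X))-\epsilon-\frac72k\epsilon$. Together with \eqref{eq:calibrated} and $k\ge2$, this proves the theorem.
\end{proof}

\section{Distilling Many Teachers into One Halfspace}\label{sec:distill}

\begin{theorem}\label{thm:distill}
Suppose some affine halfspace $g^*$ satisfies $m(X)g^*(X)\ge0$ almost surely. We are given oracle access to sets $A_1,\dots,A_J\subseteq\R^d$ and classifiers $h_1,\dots,h_J$. There is an algorithm that uses $\mathrm{poly}(d,J,1/\epsilon)$ unlabeled examples and queries of inverse polynomial tolerance, runs in time $\mathrm{poly}(d,b,J,1/\epsilon)$, and with probability at least $0.9$ outputs an affine halfspace $g$ such that for every $s$,
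\[
\Pr[X\in A_s,\ g(X)\ne Y]\le\Pr[X\in A_s,\ h_s(X)\ne Y]+2\epsilon .
\]
\end{theorem}
\begin{proof}
Append a coordinate equal to $1$ to every example, and let $D=d+1$. For a large constant $C$, set
\[
\kappa=\frac{\epsilon^4}{2000(J+1)D},\qquad M=\Big\lceil\frac{12D}\kappa\Big\rceil,\qquad L=\Big\lceil\frac{C(d+J^2)}{\epsilon^2}\Big\rceil .
\]
Call a batch of $L$ examples \emph{consistent} if some $w$ has $p_i\ip{w,x_i}>0$ whenever $|p_i|\ge\epsilon$. In that case let $g$ be the halfspace found by a fixed linear programming algorithm. We apply Lemma~\ref{lem:probe} to the $J+1$ probes below, draw a fresh batch, and output its halfspace $g$.

\emph{The batch is consistent.} Probe $0$ examines $200M$ batches. It outputs $0$ unless at least $M$ of them are inconsistent, in which case it keeps the first $M$ of those. For each kept batch, Fact~\ref{fact:gordan} gives $\gamma_{ji}\ge0$, not all zero and supported where $|p_{ji}|\ge\epsilon$, with $\sum_i\gamma_{ji}p_{ji}x_{ji}=0$. Balance the vectors $z_{ji}=\gamma_{ji}x_{ji}$, and output the Gram matrix of
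\[
\frac1{\sqrt{2D}}\Big(v_{ji},\ \frac{p_{ji}}{\sqrt\kappa}\,v_{ji}\otimes v_{ji}\Big).
\]
It is rational, and has trace at most $1$ by \eqref{eq:norms}.

Shifting the threshold of $g^*$ slightly gives a vector $c$ with $\ip{c,x_{ji}}\neq0$ and $m_{ji}\ip{c,x_{ji}}\ge0$ throughout the finite sample. In the notation of \eqref{eq:xi}, we have $m_{ji}\xi_{ji}\ge0$, $\sum p_{ji}\xi_{ji}=0$ and $|p_{ji}\xi_{ji}|\le\sqrt\kappa$. Therefore
\[
\sum_{j,i}(m_{ji}-p_{ji})\,\xi_{ji}\Big(1-\frac{p_{ji}\xi_{ji}}{\sqrt\kappa}\Big)\ge\frac1{\sqrt\kappa}\sum_{j,i}p_{ji}^2\xi_{ji}^2\ge\frac{\epsilon^2}{\sqrt\kappa}.
\]
Pairing with the unit vector $(e,-e\otimes e)/\sqrt2$ shows that the score is at least $\epsilon^4/(4\kappa D)$.

If $p$ makes a random batch inconsistent with probability at least $1/50$, then the probe finds $M$ inconsistent batches with probability at least $1/2$. By Lemma~\ref{lem:probe}, such a $p$ is output with probability at most $40(J+1)\kappa D/\epsilon^4=1/50$. So the fresh batch is inconsistent with probability at most $2/50$.

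\emph{The halfspace is accurate.} Probe $s\geq1$ examines one batch. If it is consistent, the probe outputs the Gram matrix of the scalars $\one_{A_s}(x_i)(h_s(x_i)-g(x_i))/(2\sqrt L)$. Otherwise it outputs $0$. By Markov's inequality, with probability at least $1-20J(J+1)/(L\epsilon^2)\ge49/50$, either the fresh batch is inconsistent or
\[
\frac1L\sum_i(m_i-p_i)\,\one_{A_s}(x_i)\,(h_s(x_i)-g(x_i))\le\epsilon\quad\text{for all }s.
\]
On a consistent batch, $p_i(h_s(x_i)-g(x_i))\le2\epsilon$ for every $i$. So the empirical mean of $m\one_{A_s}(h_s-g)$ is at most $3\epsilon$. By Fact~\ref{fact:vc} and Hoeffding's inequality, its expectation is at most $4\epsilon$ for all $s$, except with probability $1/50$. This expectation is twice the difference of the two error probabilities.
\end{proof}

Take $A_1=\R^d$ and let $h_1$ come from Theorem~\ref{thm:upper}. Then a halfspace achieves zero-one error $\val(\calM)+O(k\epsilon)$ in every slab model whose Bayes classifier is a halfspace.

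\section{A Matching Statistical Query Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Fix a nondegenerate model $\calM$, a loss, and constants $\epsilon,C>0$. For all large $d$ there are a distribution $\calD_X$ on $\{0,\pm1\}^d$, a random distribution $\calD$ that always follows $\calM$ and has marginal $\calD_X$, and an SQ oracle for $\calD$ of tolerance $d^{-C}$, with the following property. Any algorithm that knows $\calD_X$ and makes at most $d^C$ queries outputs, with probability $1-O(1/d)$, a hypothesis of loss at least $\val(\calM)-6\epsilon$.
\end{theorem}

\subsection{Hiding at a Distance}

\begin{lemma}\label{lem:gadget}
Fix $h\in\mathbb N$, $A\ge1$ and $\delta,c\in(0,1)$. There are an integer $n\geq1$, a Boolean cube with the uniform distribution, and functions on it
\[
B=(B_1,\dots,B_h)\in\{\pm1\}^h,\qquad W\in[0,\delta]\cup\{1\},\qquad\tilde B\in\R^h,\qquad R\in\R,
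\]
with the following properties.
\begin{enumerate}
\item[(i)] $B$ is uniformly distributed, and $\Pr[W\ne1]\le\delta$.
\item[(ii)] Where $W=1$, we have $\tilde B=B$ and $R=0$. Where $W\ne1$, we have $|R-1|\le c$.
\item[(iii)] $\deg R\le n$ and $\sum_a\deg\tilde B_a\le n$.
\item[(iv)] For nonempty $S\subseteq[h]$, all Fourier coefficients of $W\prod_{a\in S}B_a$ of degree below $An$ vanish.
\end{enumerate}
\end{lemma}
\begin{proof}
We will choose $r\ge2$ and then $T$. Let $\alpha=\delta/(3hr)$, and let $s$ be the least integer with $2^{-s}\le\alpha\delta$.

\emph{One block.} A block consists of $s+1$ groups of $T$ bits. Let $\chi$ be the product and $Z$ the sum of the bits in the first group. The parities of the other groups encode a uniform number $u\in\{0,\dots,2^s-1\}$. Put
\[
g=(1-\alpha)\big(1-Z^2/T^2\big)^{\lfloor\alpha T\rfloor},\qquad\hat g=2^{-s}\lfloor2^sg\rfloor .
\]
The block is \emph{open} if $u<2^s\hat g$, and \emph{closed} otherwise. Its weight $\omega$ is $1$ if it is open. If it is closed, $\omega=(g-\hat g)/(1-\hat g)$, which is at most $2^{-s}/\alpha\le\delta$. We need three facts.

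First, since $\E Z^2=T$, the block is closed with probability
\[
1-\E\hat g\le2^{-s}+\alpha+\alpha T\cdot\E Z^2/T^2\le3\alpha .
\]

Second, the average of $\omega$ over $u$ is exactly $g$. So every character in $\chi(\omega-g)$ contains one of the last $s$ groups entirely. Also $\deg g\le2\alpha T\le T/2$, so every character in $\chi g$ has degree at least $T/2$. Thus all characters in $\chi\omega$ have degree at least $T/2$.

Third, an open block has $g\ge2^{-s}$, and hence $Z^2\le sT^2/\lfloor\alpha T\rfloor$. Since $\chi$ is determined by $Z$, interpolation gives a polynomial $\tilde\chi$ in $Z$ that equals $\chi$ whenever the block is open. For $T\ge1/\alpha$ its degree is $O(\sqrt{sT/\alpha})$.

\emph{Many blocks.} Take $hr$ disjoint blocks, indexed by $(a,i)\in[h]\times[r]$. Define
\[
B_a=\prod_i\chi_{a,i},\qquad\tilde B_a=\prod_i\tilde\chi_{a,i},\qquad W=\prod_{a,i}\omega_{a,i}.
\]
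Then $W=1$ exactly when all blocks are open, and (i) follows from the first fact. Let $V$ be the number of closed blocks, a polynomial of degree at most $(s+1)T$. With $\mathsf T_e$ the Chebyshev polynomial of degree $e$, set
\[
R=1-\mathsf T_e\Big(\frac{hr+1-2V}{hr-1}\Big)\Big/\,\mathsf T_e\Big(\frac{hr+1}{hr-1}\Big).
\]
This vanishes when $V=0$. When $1\le V\le hr$, the numerator lies in $[-1,1]$. The denominator is at least $\frac12(1+2/\sqrt{hr})^e$. So (ii) holds for some $e=O(\sqrt{hr}\log(2/c))$.

If $a\in S$, then $W\prod_{a'\in S}B_{a'}$ is the product of $\prod_i\chi_{a,i}\omega_{a,i}$ and a function of the other blocks. By the second fact, all its characters have degree at least $rT/2$. This gives (iv) with $n=\lfloor rT/(2A)\rfloor$.

Finally, with $h,\delta,c$ fixed, $\deg R=O(\sqrt r\log r)\cdot T$. Choose $r$ so that this is at most $rT/(2A)$. For that $r$, $\sum_a\deg\tilde B_a=O(\sqrt T)$, which is at most $n$ when $T$ is large. This proves (iii).
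\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We may assume $\epsilon<1/6$. Set $A=6C+2$. Everything constructed before the embedding step is independent of $d$.

\paragraph{Preparing the pools.}
Take a width vector and a decomposition into hidden pools of total worth at least $\val(\calM)-\epsilon$. A pool hidden by a slab with $U_j=\{1\}$ or $\{-1\}$ has constant labels, so we may split it into singletons at no cost. For every other pool that is not a singleton, apply Lemma~\ref{lem:trim} with a point $p'$ that is interior to $U_j$ and within $\epsilon$ of the mean. This costs at most $\epsilon$ in total. Call the remaining pools that are not singletons \emph{mixed}.

Next, shrink every entry of every pool by a factor in $[1-2\epsilon,1-\epsilon]$. For large $h$ we can do this so that, in each mixed pool, the proportions $\nu_i/|\nu|$ become multiples of $2^{-h}$, while the mean moves by at most $\epsilon$ and stays interior to $U_j$. The total worth is now at least $\val(\calM)-5\epsilon$, and slab $i$ has unused mass at least $\epsilon\mu_i$.

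Fix a positive $\delta\le\epsilon\min_i\mu_i$ such that $[\bar u-2\delta,\bar u+2\delta]\subseteq U_j$ for every mixed pool and its hiding slab $j$.

\paragraph{Choosing the widths.}
We use only the innermost unit interval of each unbounded slab, and regard these two slabs as having width $\beta_0=1$. The distinct finite widths in the width vector, in decreasing order, are replaced by numbers $\beta_1>\beta_2>\cdots$ below $1$. We choose these successively, and continue for one extra step after the last. This preserves ties and windows, and all points that we use lie in an interval of length at most $k$.

Suppose $\beta_e$ has been chosen. For each mixed pool whose hiding slab has width $\beta_e$, apply Lemma~\ref{lem:gadget} with $c=\beta_e/(4k)$. The cube is finite, so there is a constant $C_e\ge1$ such that, for all these pools and all multilinear $f$,
\[
|f(\tilde B)|\le C_e\max_{\{\pm1\}^h}|f|\quad\text{everywhere on the cube.}
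\]
Choose $\beta_{e+1}<\beta_e/(4kC_e)$. Each application of the lemma depends only on widths already chosen, so the procedure is well defined.

\paragraph{Realizing a pool.}
Consider a mixed pool $(\nu,u)$ hidden by a slab $j$ of width $\beta_e$, and let $\tau$ be the midpoint of that slab. Slabs strictly inside the pool's window have width at most $\beta_{e+1}$. So we can pick a point $t_i$ in the interior of each slab $i$ of the window, all within $k\beta_{e+1}$ of one another. Let $t_0$ be one of them.

Choose $F:\{\pm1\}^h\to[k]$ that takes the value $i$ on a $\nu_i/|\nu|$ fraction of its inputs. Let $f$ be the multilinear polynomial that equals $t_{F(y)}-t_0$ at each $y\in\{\pm1\}^h$. On the pool's cube define
\[
t=t_0+f(\tilde B)+(\tau-t_0)R,\qquad m=\bar u+\Psi,\qquad\Psi=(u_{F(B)}-\bar u)\,W .
\]
Where $W=1$, we have $t=t_{F(B)}$ and $m=u_{F(B)}\in U_{F(B)}$. Where $W\ne1$,
\[
|t-\tau|\le C_ek\beta_{e+1}+kc<\beta_e/2\qquad\text{and}\qquad|m-\bar u|\le2\delta ,
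\]
so $t\in I_j$ and $m\in U_j$. The constraint of the model therefore holds at every point.

By (iii), $t$ has degree at most $n$. The function $u_{F(\cdot)}-\bar u$ has mean zero on $\{\pm1\}^h$, so by (iv) all characters in $\Psi$ have degree at least $An$.

The distribution is a mixture with one component for each pool, of probability $|\nu|$. A singleton on slab $i$ is realized by one point with $t\in I_i$ and $m=u_i$. By (i), the components together put mass at most $(1-\epsilon)\mu_i+\delta\le\mu_i$ on slab $i$. We make the mass exactly $\mu_i$ by adding one more singleton to each slab.

\paragraph{Embedding in dimension $d$.}
Each component gets its own coordinates of $x$ and is zero on all others. A singleton gets one coordinate, equal to $1$. For a mixed pool with degree parameter $n$, draw $z$ uniformly from $\{\pm1\}^M$, where $M=\lfloor d^{1/(2n)}\rfloor$, and list all monomials in $z$ of degree at most $n$. In all this uses $O(\sqrt d)$ coordinates, and we pad with zeros. This defines $\calD_X$.

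For each mixed pool, a uniformly random injection $\pi$ identifies the variables of its cube with coordinates of $z$. The labels have conditional mean $m$ as above. For every choice of the injections, $t$ is a linear function of $x$. So $\calD$ follows $\calM$.

\paragraph{Answering queries.}
Let $\calD_0$ be obtained by replacing every $\Psi$ with $0$. It does not depend on the injections. Under $\calD_0$ the conditional mean is constant on each component, so every hypothesis has loss at least $\val(\calM)-5\epsilon$.

The rest is the Fourier argument of \cite{BFJKMR}. Fix a query $\varphi$. The difference $\E_\calD\varphi-\E_{\calD_0}\varphi$ is a sum over mixed pools of terms $|\nu|\,\E_z[\psi\Psi]$. Here $\psi(z)=\frac12(\varphi(x,1)-\varphi(x,-1))$ lies in $[-1,1]$. By Cauchy--Schwarz and $|\Psi|\le2$,
\[
\E_z[\psi\Psi]^2\le4\sum_{|S|\ge An}\hat\psi(\pi(S))^2 ,
\]
where $S$ ranges over the constantly many subsets of the cube's variables. Since $\pi(S)$ is a uniform set of its size, Parseval's identity gives
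\[
\E_\pi\,\hat\psi(\pi(S))^2\le\binom M{|S|}^{-1}=O(d^{-A/2}).
\]
By Markov's inequality, $|\E_\calD\varphi-\E_{\calD_0}\varphi|>d^{-C}$ with probability $O(d^{2C-A/2})=O(d^{-C-1})$.

The oracle answers according to $\calD_0$ whenever this is allowed. Fix the algorithm's coins and unlabeled examples, which are independent of the injections. The answers of $\calD_0$ determine at most $d^C$ queries and a hypothesis, whose loss we treat as one more query. With probability $1-O(1/d)$, all of them have the same expectation under $\calD$ and $\calD_0$, up to $d^{-C}$. The algorithm then outputs this hypothesis, whose loss is at least $\val(\calM)-5\epsilon-d^{-C}$. \qed

\section{Applications}\label{sec:examples}

By Theorems~\ref{thm:upper} and~\ref{thm:lower}, questions about efficient learning in slab models reduce to finite calculations. For example, take $U_1=\{-1\}$, $U_2=\{1\}$ and $U_3=[1-2\eta,1]$, with masses $\eta(1-\alpha)$, $(1-\eta)(1-\alpha)$ and $\alpha$. This is a Massart halfspace with Bayes error at most $\alpha\eta$. The whole population forms a pool of mean $1-2\eta$ hidden by slab $3$. So error below $\eta$ is hard, which is the qualitative form of the theorem of \cite{NT}.

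\subsection{Noise That Depends on the Margin}

Divide the range of $|t|$ into bands $1,\dots,n$, numbered outward. Suppose band $i$ has probability $\mu_i$, and that on it the label differs from $\mathrm{sgn}(t)$ with conditional probability at most $\eta_i\in[0,1]$. This is a nondegenerate model with slabs $\pm1,\dots,\pm n$. We have $U_{+i}=-U_{-i}=[1-2\eta_i,1]$, and slabs $+i$ and $-i$ are tied for $i<n$.

Let $\val^*$ be the supremum of its zero-one value over all ways of dividing each $\mu_i$ between the two sides. Put $\eta_i^*=\max_{j\ge i}\eta_j$.

\begin{corollary}\label{cor:profile}
We have $\val^*\le\min\{\frac12,\sum_i\mu_i\eta_i^*\}$. Equality holds if all $\eta_i\le1/2$, and also if $\eta_1\ge\dots\ge\eta_n$.
\end{corollary}
\begin{proof}
The bound $1/2$ is trivial. A pool on one side of the boundary has error at most the average of $\eta_i$ over its members. Now suppose a pool meets both sides, has outermost band $r$, and is hidden by slab $\pm j$. Bands $1,\dots,r-1$ are narrower than band $j$, so $j\ge r$. The pool's error is then at most $\eta_j$, which is at most $\eta_i^*$ for all $i\le r$. This proves the upper bound.

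For the lower bounds we may use divisions that leave some slabs empty, since moving mass $\delta$ into them reduces the worth by $O(\delta)$.

Suppose all $\eta_i\le1/2$. Let the widths increase outward. Put an $\eta_i^*$ fraction of band $i$ on the negative side, and give the whole band clean labels. It forms a pool of mean $1-2\eta^*_i$, hidden by a slab $+j$ with $j\ge i$ and $\eta_j=\eta_i^*$. Its error is $\eta_i^*$.

Suppose the $\eta_i$ are nonincreasing. Put all mass on the positive side, and make band $1$ wider than bands $2,\dots,n-1$. Choose labels with overall mean $\max\{0,1-2\sum_i\mu_i\eta_i\}$. This lies in $U_{+1}$, so the whole population is one pool hidden by slab $+1$.
\end{proof}

The misspecified GLM with a step link is the case $\eta_i=(1-|\sigma_i|)/2+\zeta$, where $\sigma_i$ is the value of the link on slab $+i$.

\subsection{Links That Survive Misspecification}

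Fix link values $\sigma_1,\dots,\sigma_k\in[-1,1]$ and positive masses. Let $\calM_\delta$ have $U_j=[\sigma_j-\delta,\sigma_j+\delta]\cap[-1,1]$ and no ties. It is nondegenerate for every $\delta>0$. Use the loss $(a-y)^2/4$ with $a\in[-1,1]$. Then $H(p)=(1-p^2)/4$, and the excess loss of a predictor $p$ is $\E(p-m)^2/4$. The Bayes loss is within $\delta/2$ of $H^*=\sum_j\mu_jH(\sigma_j)$.

\begin{corollary}\label{cor:link}
If $\sigma$ is monotone or takes at most two values, then $\val(\calM_\delta)\to H^*$ as $\delta\to0$. Otherwise there is $c>0$ such that $\val(\calM_\delta)\ge H^*+c$ for every $\delta>0$.
\end{corollary}
\begin{proof}
The finite programs that define the value have nested compact feasible sets and a continuous objective. So $\val(\calM_\delta)$ decreases to $\val(\calM_0)$. By strict concavity, $\val(\calM_0)>H^*$ if and only if some hidden pool of $\calM_0$ has nonconstant labels. Otherwise $\val(\calM_0)=H^*$.

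Such a pool exists if and only if there are $l,j,r$ with $\sigma_l<\sigma_j<\sigma_r$ and $j$ not between $l$ and $r$. Indeed, a nonconstant pool hidden by $j$ has members above and below $\sigma_j$. Slab $j$ cannot lie between them, as it is not narrower than itself. Conversely, given such a triple, make slab $j$ wider than every other bounded slab. Then mix slabs $l$ and $r$ to get mean $\sigma_j$.

Monotone and two-valued links have no such triple. Suppose $\sigma$ takes at least three values and has no such triple. Then each slab with an intermediate value separates all lower values from all higher ones. Up to reflection, the minima are on the left and the maxima on the right of every such slab. It follows that $\sigma_l<\sigma_r$ implies $l<r$, so $\sigma$ is monotone.
\end{proof}

\end{document}
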